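# A Short Proof of Privacy and Convergence for Band-Limited Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—PROBE, an algorithm of Tao et al., trains a federated model over a band-limited analog channel under device-level differential privacy. Its main guarantee is an excess risk of order $d/(m^2\epsilon^2)$, up to logarithms, for $m$ devices and a smooth $d$-dimensional objective satisfying the Polyak–Łojasiewicz (PL) condition. We give a short, self-contained proof for the same noise level and learning rate. Privacy of the entire run follows from one pointwise inequality among three densities, with no per-round guarantee, composition theorem or moment calculation. Convergence follows from a difference of squares in each transmitted coordinate, with no bias or variance analysis of the compressed gradient. The argument saves a logarithmic factor under the PL condition and also gives the general non-convex rate.

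**Index Terms**—Differential privacy, over-the-air federated learning, coordinate descent, change of measure

## 1 Introduction

In over-the-air federated learning, devices transmit simultaneously and the channel adds their gradients. Tao et al. [1] designed PROBE for the case where the channel carries only $p<d$ coordinates per round, each device has its own power budget, and the server may distort the channel state information (CSI). Their main result is that PROBE attains a nearly optimal excess risk under the PL condition [1, Theorem 4], at a noise level that ensures differential privacy (DP) [1, Theorem 3]. A companion result treats general smooth objectives [1, Theorem 6].

### 1.1 Challenges and Prior Art

The first difficulty is adaptivity: each gradient is evaluated at a point determined by earlier private messages. The proof in [1] invokes the Gaussian mechanism theorem in each round and then the advanced composition theorem [2]. The shortest alternative we know uses the moments accountant, or equivalently concentrated or Rényi DP [3]–[6]. Written in full, it has three stages: compute a Gaussian exponential moment, propagate it through the rounds by induction, and convert the result to $(\epsilon,\delta)$-DP.

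The second difficulty is compression. In [1], the rescaled sparse gradient is shown to be unbiased, and its variance is split into three parts. These are then carried through a descent argument and a derivative calculation in the compression ratio.

The closest uncompressed analysis is that of Wang, Ye and Xu [7, Section 6], which relies on the moments accountant. Private block coordinate descent is analyzed for convex losses in [8], with a step size that cancels the rescaling, as it does here. A different wireless protocol with a shared random mask is studied in [9]. We ask:

*Can the guarantees of PROBE be read directly from its update, without privacy accounting or a variance lemma?*

### 1.2 Main Contributions

They can, by two elementary steps.

- **Privacy from a third run.** Besides the runs on two adjacent datasets, we consider a fictitious run on an extrapolated loss. The three transcript densities satisfy $f_0\le e^\epsilon f_{-1}+\delta f_{\theta_*}$ at every point, and integration gives the definition of DP. The underlying idea is the classical exponential tilting behind Chernoff's bound and [3]–[6]. The simplification is to realize the tilted law as another run, so that its total mass is one without calculation.
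- **Utility from a difference of squares.** At its prescribed learning rate, PROBE is noisy block coordinate descent. We apply the cancellation of Friedlander and Schmidt [10, Eq. (2.3)] before averaging over the mask, and finish as in the PL analysis of coordinate descent [11].

No cited result is used in the proofs. We recover Theorems 1, 3, 4 and 6 of [1], making explicit two things that are implicit there: the admissible range of $\epsilon$, and a channel constant in the utility bounds. Remarks 1 and 4 show that neither can be omitted. The lower bound [1, Theorem 5], derived from [12], concerns arbitrary algorithms and is neither used nor reproved.

### 1.3 Organization

Section 2 fixes the model. Section 3 recalls PROBE and merges its noise sources. Section 4 proves the power, privacy and utility guarantees, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Federated Learning at the Edge

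Device $i\in[m]$ holds a dataset $D_i$. Let $\mathcal L_i(w)$ be the average of a differentiable loss $\ell(w;\xi)$ over $\xi\in D_i$, and let $\mathcal L=\frac1m\sum_i\mathcal L_i$. As in [1], we assume
$$|\nabla_k\ell(w;\xi)|\le L/\sqrt d\qquad\text{for all }w\in\mathbb R^d,\ \xi,\ k\in[d].\tag{1}$$

The objective is $F=\mathcal L+R$, where $R$ is a public differentiable regularizer. **The setting of [1] is $R=0$.** Allowing $R$ adds no work, and Remark 3 explains why it matters. In the utility statements, $F^*=\inf F$ is finite and $\Delta=F(w_0)-F^*$, where $w_0$ is a fixed initial model.

### 2.2 Communication Model

In round $t$, device $i$ sends $x_{i,t}\in\mathbb R^p$, subject to $\mathbb E\|x_{i,t}\|^2\le P_i$. With channel gains $c_i>0$, the server receives
$$y_t=\sum_{i=1}^m c_ix_{i,t}+z_t,\qquad z_t\sim\mathcal N(0,\sigma_0^2I_p).$$
A public constant $\hat\kappa$ bounds every effective signal-to-noise ratio $P_ic_i^2$ from above.

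### 2.3 Differential Privacy and Threat Model

**Definition 1** (Device-level DP). Collections $D,D'$ of local datasets are adjacent if they differ at one device. A mechanism $M$ is $(\epsilon,\delta)$-DP if, for all adjacent $D,D'$ and all events $S$,
$$\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta.$$

The server follows the protocol but may scale the pilot signal, so that device $i$ perceives the gain $\tilde c_i=\alpha c_i$ for a common $\alpha\in(0,1]$. A data-independent initialization gives the devices a number $\underline\kappa$ with $0<\underline\kappa\le\min_iP_i\tilde c_i^2$. Hence
$$\kappa_0:=\underline\kappa/\alpha^2\le\min_iP_ic_i^2\le\hat\kappa,\qquad \gamma:=\hat\kappa/\kappa_0\ge1.$$

### 2.4 Other Notation

Norms are Euclidean and logarithms are natural. For $\epsilon>0$, $\delta\in(0,1)$ and $T\ge1$ rounds, put
$$\rho=\frac pd,\qquad \Lambda=\log\frac{2.5T}{\delta}\,\log\frac2\delta,\qquad N=\frac{m^2\epsilon^2}{L^2d\log(2/\delta)},$$
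$$V=\frac{64L^2d\Lambda}{m^2\epsilon^2}=\frac{64\log(2.5T/\delta)}{N}.$$
The notation $\tilde O$ hides the factor $\log(2.5T/\delta)$ and the problem constants $L,\Delta,\gamma,\beta,\mu$. The last two are defined in Section 4.3.

## 3 The Method Under Study

### 3.1 The PROBE Algorithm

In round $t$, the server broadcasts $w_{t-1}$ and a fresh uniformly random $p$-subset $C_t\subset[d]$. Let $\Pi_t$ be the projection onto these coordinates. We identify $\mathbb R^p$ with its range, and pad all noise vectors to dimension $d$ with unused independent Gaussian coordinates of the same variance.

Device $i$ draws $\nu_{i,t}\sim\mathcal N(0,\sigma^2I_d)$ and sends
$$x_{i,t}=\frac{h_i}{\rho}\,\Pi_t\big(\nabla\mathcal L_i(w_{t-1})+\nu_{i,t}\big),\qquad h_i=\frac1{\tilde c_i}\sqrt{\frac{\rho\underline\kappa}{L^2+d\sigma^2}}.$$
All masks and noises are independent. The noise level is that of [1, Eq. (41)]:
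$$\sigma^2=\frac{64L^2T\Lambda}{\epsilon^2\,\big(m/\rho+d\sigma_0^2/\hat\kappa\big)}.\tag{2}$$

Every product $c_ih_i$ equals $\lambda:=\sqrt{\rho\kappa_0/(L^2+d\sigma^2)}$. The server forms $\hat g_t=y_t/(\lambda m)$ and, with a preset learning rate $\eta_t$, updates
$$w_t=w_{t-1}-\eta_t\big(\hat g_t+\rho^{-1}\Pi_t\nabla R(w_{t-1})\big).\tag{3}$$

The utility theorems of [1] assume
$$T>\frac{\sigma_0^2\epsilon^2}{128\,\hat\kappa\log(2/\delta)}.\tag{4}$$

### 3.2 The Effective Noise

Privacy and utility depend on the channel through a single number $s$.

**Lemma 1.** The vector $u_t:=\rho\hat g_t$ has the form
$$u_t=\Pi_t\big(\nabla\mathcal L(w_{t-1})+\zeta_t\big),\qquad \zeta_t\sim\mathcal N(0,s^2I_d),\tag{5}$$
where $\zeta_t$ is independent of $C_t$ and of earlier rounds. We always have $ds^2\ge\rho TV$. Under (4), we also have $ds^2\le4\gamma\rho TV$.

*Proof of Lemma 1.* Equation (5) holds with $\zeta_t=\frac1m\sum_i\nu_{i,t}+\frac{\rho}{\lambda m}z_t$. Therefore
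$$s^2=\frac{\sigma^2}{m}+\frac{\rho^2\sigma_0^2}{\lambda^2m^2}=\frac{\rho}{m^2}\left[\sigma^2\Big(\frac m\rho+\frac{d\sigma_0^2}{\kappa_0}\Big)+\frac{L^2\sigma_0^2}{\kappa_0}\right].$$
Replacing $\kappa_0$ by $\hat\kappa$ divides the bracket by a factor between $1$ and $\gamma$. By (2), the first term then equals $m^2TV/d$. Under (4), the second is then at most $2/\log(2.5T/\delta)<3$ times the first. □

## 4 Main Results

### 4.1 Power Compatibility

**Theorem 1** (Power). For all $i$ and $t$, $\mathbb E\|x_{i,t}\|^2\le P_i$.

*Proof of Theorem 1.* By (1),
$$\mathbb E\|x_{i,t}\|^2\le\frac{h_i^2}{\rho^2}\,p\Big(\frac{L^2}d+\sigma^2\Big)=\frac{\underline\kappa}{\tilde c_i^2}\le P_i.\qquad\square$$

### 4.2 Privacy Guarantees

Apart from data-independent quantities, the server's view is the transcript $\tau=(C_t,u_t)_{t\le T}$.

**Theorem 2** (Privacy). Let $0<\epsilon\le16\Lambda$. For any learning rates and any CSI scaling $\alpha$, the transcript is $(\epsilon,\delta)$-DP.

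*Proof of Theorem 2.* Let $\mathcal L,\mathcal L'$ be the risks of adjacent $D,D'$. For $\theta\in\mathbb R$, run the recursion (3), (5) with the same $s$ but with $\mathcal L$ replaced by
$$\mathcal L^\theta=\mathcal L+\theta(\mathcal L-\mathcal L').$$
Thus $\theta=0$ is the run on $D$, and $\theta=-1$ is the run on $D'$. With respect to counting measure on the masks and Lebesgue measure on the active coordinates, the transcript has probability density
$$f_\theta(\tau)=\binom dp^{-T}(2\pi s^2)^{-pT/2}\exp\Big(-\frac1{2s^2}\sum_{t=1}^T\big\|u_t-\Pi_t\nabla\mathcal L^\theta(w_{t-1})\big\|^2\Big).$$

Fix $\tau$. By (3), this fixes every $w_t$, regardless of $\theta$. The exponent is therefore a quadratic in $\theta$:
$$f_\theta=f_0\,e^{A\theta-B\theta^2},$$
where $A=A(\tau)$ is a real number and, by (1) and Lemma 1,
$$B=\frac1{2s^2}\sum_{t=1}^T\big\|\Pi_t\nabla(\mathcal L-\mathcal L')(w_{t-1})\big\|^2\le\frac{Tp}{2s^2}\cdot\frac{4L^2}{m^2d}\le\frac{\epsilon^2}{32\Lambda}\le\frac\epsilon2.$$

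Put $\theta_*=8\Lambda/\epsilon$, which does not depend on $\tau$.

- If $A\le\epsilon/2$, then $f_0=e^{A+B}f_{-1}\le e^\epsilon f_{-1}$.
- If $A>\epsilon/2$, then $A\theta_*-B\theta_*^2\ge4\Lambda-2\Lambda\ge\log(1/\delta)$, so $f_0\le\delta f_{\theta_*}$.

Hence, at every transcript,
$$f_0\le e^\epsilon f_{-1}+\delta f_{\theta_*}.$$
Integrating over an event $S$ proves the claim, because $\int_Sf_{\theta_*}\le1$. □

**Remark 1** (The range of $\epsilon$). Theorem 3 of [1] is stated without an upper limit on $\epsilon$. Its proof, however, needs the per-round budget $\epsilon_0=\epsilon/\sqrt{8T\log(2/\delta)}$ to satisfy $\epsilon_0<1$ and $T\epsilon_0\tanh(\epsilon_0/2)\le\epsilon/2$. Since $\tanh(x/2)\ge0.46x$ on $[0,1]$, this forces $\epsilon\le9\log(2/\delta)<16\Lambda$. Theorem 2 thus covers the whole range established there, as well as every $\epsilon\le10$.

Some limit is necessary. Take $\gamma=1$, take $\sigma_0$ small enough for (4), and let one device switch between the linear losses $\pm L\sum_k[w]_k/\sqrt d$. Then $B$ is constant and at least $\epsilon^2/(128\Lambda)$. The law of $A$ is $\mathcal N(0,2B)$ under $D$ and $\mathcal N(-2B,2B)$ under $D'$. So the event $\{A>-B\}$ has probability at least $1-e^{-B/4}$ under $D$ and at most $e^{-B/4}$ under $D'$. For fixed $T$ and $\delta$, this violates DP once $\epsilon$ is large enough.

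### 4.3 Utility Analysis

#### 4.3.1 Progress in One Round

**Definition 2** (Smoothness). $F$ is $\beta$-smooth if $\nabla F$ is $\beta$-Lipschitz. Integrating along a segment then gives
$$|F(w+v)-F(w)-\langle\nabla F(w),v\rangle|\le\tfrac\beta2\|v\|^2.\tag{6}$$

From now on, $F$ is $\beta$-smooth and $\eta_t=\rho/\beta$, as in [1]. Write $e_t=\mathbb EF(w_t)-F^*$. All expectations below are finite, since $\nabla F$ grows at most linearly and the noise is Gaussian.

**Lemma 2.** In every round,
$$e_t-e_{t-1}\le\frac{\rho}{2\beta}\Big(ds^2-\mathbb E\|\nabla F(w_{t-1})\|^2\Big).$$

*Proof of Lemma 2.* Put $g=\nabla F(w_{t-1})$ and $\zeta=\zeta_t$. By (3) and (5), the step is $w_t-w_{t-1}=-\Pi_t(g+\zeta)/\beta$. Hence (6) gives
$$F(w_t)-F(w_{t-1})\le\frac1{2\beta}\sum_{k\in C_t}\Big[(g_k+\zeta_k)^2-2g_k(g_k+\zeta_k)\Big]=\frac1{2\beta}\sum_{k\in C_t}\big(\zeta_k^2-g_k^2\big).$$
Each $k$ belongs to $C_t$ with probability $\rho$, independently of $(g,\zeta)$. Taking expectations proves the claim. □

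#### 4.3.2 Utility Bounds

**CASE 1: Objectives with the PL condition**

**Definition 3** (PL condition). $F$ is $\mu$-PL, where $\mu>0$, if $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

We may take $\mu\le\beta$. Indeed, (6) with $v=-\nabla F(w)/\beta$ forces this unless $F$ is constant.

**Theorem 3** (Main theorem). Suppose that $F$ is $\beta$-smooth and $\mu$-PL, and that (4) holds. Put $q=1-\rho\mu/\beta$. Then
$$\mathbb EF(w_T)-F^*\le q^T\Delta+(1-q^T)\,\frac{2\gamma\rho TV}{\mu}.\tag{7}$$
In particular, if $N>1$ and $T=\lceil\log N/\log(1/q)\rceil$, then
$$\mathbb EF(w_T)-F^*\le\frac\Delta N+\frac{2\gamma V}{\mu}\Big(1+\frac\beta\mu\log N\Big)=\tilde O\left(\frac{d\,(1+\log N)\log(2/\delta)}{m^2\epsilon^2}\right).\tag{8}$$

*Proof of Theorem 3.* Lemma 2 and the PL condition give
$$e_t-\frac{ds^2}{2\mu}\le q\Big(e_{t-1}-\frac{ds^2}{2\mu}\Big).$$
Iterating and using $ds^2\le4\gamma\rho TV$ yields (7). The stated $T$ satisfies $q^T\le1/N$. Since $\log(1/q)\ge\rho\mu/\beta$, it also satisfies $\rho T\le1+(\beta/\mu)\log N$. This gives (8). □

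**Remark 2** (Comparison with the original bound). The proof of [1, Theorem 4] replaces $\kappa_0$ by $\hat\kappa$, which amounts to taking $\gamma=1$, and arrives at $q^T\Delta+2V(\rho T)^2/\beta$. Since $1-q^T\le T\rho\mu/\beta$, inequality (7) implies that bound with the same constant, for every admissible $T$. Keeping the geometric factor gives one power of $\log N$ in (8), where [1] has two, written there as $\log^2m$. The condition $N>1$ says only that the prescribed number of rounds is positive.

**Remark 3** (Why a regularizer is allowed). Bounded gradients are known to conflict with a global PL condition; see, for example, [13]. When $R=0$, condition (1) and the PL condition give $G:=\sup(F-F^*)\le L^2/(2\mu)$. Applying (6) with $v=\nabla F(w)/\beta$ gives $G\ge(1+\mu/\beta)G$, so $G=0$. Read literally, [1, Theorem 4] therefore holds with zero excess risk, whatever $\gamma$ is, because its objective is constant.

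Our proof makes no use of this degeneracy. Theorem 3 does not use (1), and Theorems 1 and 2 do not use the PL condition. With $R$ present, all three apply together to nontrivial problems, such as ridge-regularized logistic regression with bounded features.

**CASE 2: General smooth non-convex objectives**

**Theorem 4** (Stationarity). Suppose that $F$ is $\beta$-smooth and that (4) holds. Let $\hat t$ be uniform on $[T]$ and independent of the run. Then
$$\mathbb E\|\nabla F(w_{\hat t})\|^2\le\frac{2\beta\Delta}{\rho T}+8\gamma\rho TV.$$
In particular, if $N>1$ and $T=\lceil\sqrt N/\rho\rceil$, then
$$\mathbb E\|\nabla F(w_{\hat t})\|^2\le\frac{2\beta\Delta+1024\,\gamma\log(2.5T/\delta)}{\sqrt N}=\tilde O\left(\frac{\sqrt{d\log(2/\delta)}}{m\epsilon}\right).$$

*Proof of Theorem 4.* For the analysis only, continue the recursion for one more round with the same $s$. Summing Lemma 2 over $t=1,\dots,T+1$ and using $e_{T+1}\ge0$ gives
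$$\sum_{t=0}^{T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2\beta\Delta}{\rho}+(T+1)\,ds^2.$$
Drop the term $t=0$, divide by $T$, and apply Lemma 1 to get the first bound. The second follows from $\sqrt N\le\rho T\le2\sqrt N$. □

In the setting of [1], the same rate is immediate when $N\le1$, because $\|\nabla F\|^2\le L^2\le L^2/\sqrt N$.

**Remark 4** (The channel constant). The dependence on $\gamma$ must be counted among the hidden constants of [1] as well. Take $R=0$, $\sigma_0>0$ and
$$\ell(w;\xi)=\frac L{\sqrt d}\sum_k\sqrt{1+[w]_k^2},$$
which is smooth and satisfies (1). Let $\kappa_0\to0$ with all other parameters fixed. Then $s\to\infty$, so each of the $p$ coordinates updated in a round diverges in absolute value, in probability. Consequently,
$$\liminf_{\kappa_0\to0}\mathbb E\|\nabla F(w_{\hat t})\|^2\ge\rho L^2,$$
however large $m$ is. No bound that vanishes as $m\to\infty$ can hold uniformly in $\gamma$.

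## 5 Conclusions

PROBE reduces to block coordinate descent with a single Gaussian noise level $s$. The lower bound on $s$ gives privacy, through a pointwise comparison with one extrapolated run. The upper bound on $s$ gives both convergence rates, through a difference of squares. The privacy argument uses only that each message is Gaussian given the past, with fixed variance and a mean of bounded sensitivity, so it applies to other adaptive Gaussian protocols as well.
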